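# The Statistical Cost of Variance Estimation for Quantile Confidence Sequences under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic confidence sequences for a quantile under $\epsilon$-local differential privacy (LDP) can obtain their variance estimate without spending extra privacy budget. We show that this estimate is nevertheless paid for in users. We work in the worst case over Lipschitz densities, with known bounds on the Lipschitz constant, the quantile and the density at the quantile. Let $N$ be the number of users needed to estimate that density alone, with error $\eta$ and failure probability $\alpha$.

As $\eta,\alpha\to0$, every protocol with this accuracy, even a fully interactive one, loses at least $\{c^*-o(1)\}N$ of its $T$ users in the mean squared error of its quantile estimator. For $\epsilon\le\log3$ we have $c^*=1$, which is the cost of sample splitting. For the median we find $c^*$ at every $\epsilon$, and $c^*=1$ exactly when $\epsilon\le\log(1+2\sqrt2)$. These constants are attained when $T$ is known, $\eta\le T^{-1/6}$, $\log(1/\alpha)=O(\log T)$ and $N\le T/2$. We also give an efficient online confidence sequence with $O(1)$ memory whose variance estimate converges at the optimal rate $T^{-1/4}$, up to logarithmic factors.

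## 1 Introduction

An analyst who holds raw records can reuse them freely, so the sample that produces an estimate also produces its standard error. Under LDP, each record is randomized before it leaves its owner. The randomizer must be chosen with a purpose in mind, and a report designed for an estimate may say little about the accuracy of that estimate.

Quantiles show the conflict clearly. Let $x^*$ be the $\tau$-quantile of a distribution $F$ with density $f$. Stochastic gradient descent (SGD) with randomized response at truthful response rate $r$ estimates $x^*$ with asymptotic variance
$$\sigma^2=\frac{s^2}{f^2(x^*)},\qquad s^2=\frac{1-r^2(2\tau-1)^2}{4r^2};$$
see [13]. Its ideal report is a randomized version of $\mathbf 1\{\xi\le x^*\}$. The law of that report does not involve $f(x^*)$, which is the one unknown needed to calibrate an interval.

Self-normalization avoids the difficulty at a fixed time [13]. Asymptotic confidence sequences [17], however, use a strongly consistent variance estimate. Cai, Hu, Sun and Wu [2] obtained one by running a growing number of parallel SGD chains, following [19], and emphasized that it consumes no further privacy budget. The extended version [3, Theorem 6] proves an almost sure rate $T^{-\zeta}$ for a modified estimator, with $\zeta<1/8$ under every permitted tuning. The closest lower bounds treat one target at a time. Steinberger [15] and Kalinin and Steinberger [9] study efficiency in parametric models, and Rohde and Steinberger [14] obtain the rate $T^{-1/4}$ for a Lipschitz density at a point.

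These results leave open how accurate the variance estimate can be while the quantile estimate remains efficient. Sample splitting gives one trade-off, but a well-designed report might serve both purposes. Ruling this out requires a bound on both kinds of information for all private mechanisms. The bound must also have no first-order slack, since the variance estimate may use a vanishing fraction of the sample. We are not aware of an earlier bound of this kind.

Our contributions are the following. All concern the class of Lipschitz densities with known constants defined in Section 3.

(i) We prove that, for small $\eta$ and $\alpha$, a variance estimate requiring $N$ users on its own costs the quantile estimator at least a fixed multiple of $N$ users. This holds for every $\epsilon$ and $\tau$. No protocol is both efficient and able to estimate $\sigma$ at rate $T^{-1/4}$, uniformly over the class.

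(ii) We find the exact multiple when $\epsilon\le\log3$ or $\tau=1/2$, for a known horizon and the range of accuracies stated in the abstract. For the median, sample splitting is optimal if and only if $\epsilon\le\log(1+2\sqrt2)$. Above that level, a mechanism with five outputs is optimal.

(iii) We construct an online asymptotic confidence sequence with the same variance $\sigma^2$ as [2] and $O(1)$ memory. Its variance estimate converges at rate $T^{-1/4}$ up to logarithmic factors. When $\epsilon\le\log3$, its cost is asymptotically within a factor $32/27$ of the lower bound.

Section 2 gives the criteria and the algorithms, Section 3 the results, and Section 4 the limitations. All proofs are in the Appendix.

## 2 Methodologies

Fix $\tau\in(0,1)$ and $0<\epsilon<\infty$. Put
$$K=e^\epsilon,\qquad r=\frac{K-1}{K+1},\qquad s_0^2=\frac K{(K-1)^2},$$
so that $s^2=s_0^2+\tau(1-\tau)$. Users hold independent observations $\xi_1,\dots,\xi_T$ from $F$.

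**Definition 1 (Protocol).** *An $\epsilon$-LDP protocol produces a transcript whose conditional density given the data, with respect to some measure $\mathfrak m(dz)$, is $\prod_{i=1}^Tq_i(z,\xi_i)$, where the $q_i$ are measurable and $1\le q_i\le K$.*

This is the usual product form of an interactive protocol [1, 4]. One groups the probabilities of the messages by sender and absorbs all data-free factors, including public randomness, into $\mathfrak m$. It covers the algorithms of [2, 3, 13], as well as protocols that return to a user repeatedly within a total budget $\epsilon$.

**Definition 2 (Asymptotic confidence sequence, see [17]).** *Intervals $\widehat x_T\pm w_T$ form an asymptotic confidence sequence (AsympCS) at a given level if there are half-widths $w_T^\star$, possibly unobservable, such that $w_T^\star/w_T\to1$ almost surely and the intervals $\widehat x_T\pm w_T^\star$ cover $x^*$ simultaneously at that level.*

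From the transcript the analyst computes $\widehat x_T$ and $\widehat\sigma_T=s/\widehat f_T$. We assess them over the class $\mathcal F$ of Section 3, in which $|x^*|\le1$, $f(x^*)\ge f_0$, and $f$ is $L$-Lipschitz.

**Definition 3 (Deficiency and accuracy).** *The deficiency of a protocol is*
$$D_T=T-\inf_{F\in\mathcal F}\frac{\sigma^2}{\mathbb E(\widehat x_T-x^*)^2}.$$
*A sequence of protocols is efficient if $\limsup D_T/T\le0$. A protocol is $(\eta,\alpha)$-accurate if*
$$\sup_{F\in\mathcal F}\mathbb P\{|\widehat f_T-f(x^*)|>\eta\}\le\alpha.$$

Thus $D_T$ counts the users lost relative to the benchmark $\sigma^2/T$, in the spirit of Hodges and Lehmann [7]. Accuracy controls the width of the interval, because $\sigma/\widehat\sigma_T=\widehat f_T/f(x^*)$. Our unit of cost is
$$N=N(\eta,\alpha)=\frac{2L^2s_0^2\log(1/\alpha)}{\eta^4}.\tag{1}$$

The algorithms use two kinds of reports. A *threshold report* at $x$ is the randomized response of [13] to $\mathbf 1\{\xi\le x\}$. After an affine transformation, it is a bounded variable $Y(x)$ with mean $F(x)-\tau$ and variance $s_0^2+F(x)\{1-F(x)\}$. With $\Pi_I$ denoting projection onto an interval $I$, threshold reports drive a pilot chain and a main chain:
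$$\widetilde x_j=\Pi_{[-1,1]}\{\widetilde x_{j-1}-j^{-9/10}Y_j(\widetilde x_{j-1})\},\qquad\widetilde x_0=0,\tag{2}$$
$$x_t=\Pi_{I_t}\{x_{t-1}-Y_t(x_{t-1})/(t\widehat f_{(t)})\}.\tag{3}$$
Every update uses a new user. The gain in (3) is that of adaptive stochastic approximation [12, 16].

A *window report* with center $x$ and half-width $h$ uses the cells
$$(-\infty,x-h],\quad(x-h,x],\quad(x,x+h],\quad(x+h,\infty),$$
numbered 1 to 4. A user in cell $k$ reports a set $S\subseteq\{1,2,3,4\}$ with probability $\mu_S\{1+(K-1)\mathbf 1(k\in S)\}$. This is a staircase mechanism [8], and it is $\epsilon$-LDP. We use two choices of the weights $\mu_S$.

*Binary design.* Take $\mu_{\{2,3\}}=\mu_{\{1,4\}}=1/(K+1)$. Let $W=K/(K-1)$ for the report $\{2,3\}$ and $W=-1/(K-1)$ otherwise. Put $J_1=0$ and $J_2=1$.

*Five-output design, for $\tau=1/2$.* Put
$$\beta=\frac{2(K+2)(K-1)}{(3K+5)(K+1)},\qquad\mu=\frac1{K+2+\beta},$$
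$$J_1=\frac{\mu(K+1)^2}{K+1+2/\beta}=\frac{(3K+5)(K^2-1)}{(3K+1)(K+3)^2},\qquad J_2=K\mu\Big(\frac{K+2}{K+1}-\frac\beta2\Big)=\frac{2K}{3K+1}.$$
The weights and two statistics $U$ and $W$ are given by the table.

| $S$ | $\{1\}$ | $\{2\}$ | $\{2,3\}$ | $\{3\}$ | $\{4\}$ |
|---|---|---|---|---|---|
| $\mu_S/\mu$ | $1$ | $\beta$ | $1-\beta$ | $\beta$ | $1$ |
| $2(K-1)\mu\,U$ | $1$ | $1/\beta$ | $0$ | $-1/\beta$ | $-1$ |
| $(K-1)J_2W/K$ | $-1/(K+1)$ | $1/2$ | $1$ | $1/2$ | $-1/(K+1)$ |

Condition on the user's cell, and note that cells 2 and 3 have probability $O(h)$. In both designs this gives
$$\mathbb EW=F(x+h)-F(x-h),\qquad\mathbb EW^2=s_0^2/J_2+O(h).\tag{4}$$
In the five-output design it also gives
$$\mathbb EU=F(x)-1/2,\qquad\mathbb EU^2=s^2/J_1+O(h).\tag{5}$$
One window report is therefore worth $J_1$ users for the quantile and $J_2$ users for the variance.

**Algorithm 1 (known $T$).** Input: $\eta$, $\alpha$, a design and a slack $\delta>0$.

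1. Run (2) on $n_0=\lceil\eta^{-4}\rceil$ users. Set $\widetilde x=\widetilde x_{n_0}$ and $I=[\widetilde x-\eta,\widetilde x+\eta]$.
2. Collect $n=\lceil(1+\delta)N/J_2\rceil$ window reports with center $\widetilde x$ and $h=\eta/L$. Set $\widehat f_T=\max\{f_0,\overline W/(2h)\}$.
3. In the binary design, set $m=\lceil\eta^{-3}\rceil$ and $x_m=\widetilde x$. In the five-output design, set $m=\lceil J_1n\rceil$ and $x_m=\Pi_I(\widetilde x-\overline U/\widehat f_T)$.
4. Run (3) from $t=m+1$ on the remaining users, with $I_t=I$ and $\widehat f_{(t)}=\widehat f_T$. Output the last iterate as $\widehat x_T$.

For continuous monitoring, a deterministic schedule sends each arriving user to the pilot chain, to a window report or to the main chain. We require that the $j$-th window user arrives when exactly $\lceil j^{3/4}\rceil$ pilot users have reported. Let $n_T$ and $M_T$ be the numbers of window and main users among the first $T$.

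**Algorithm 2 (online).** Start from $x_0=0$ and $\widehat f=f_0$. Let $\widetilde x$ denote the current pilot iterate.

1. A pilot user updates (2).
2. The $j$-th window user applies the binary design with center $\widetilde x$ and half-width $h_j=\{3s_0^2\log\log(j+16)/(4L^2j)\}^{1/4}$. Update $\widehat f=\max\{f_0,\ j^{-1}\sum_{i\le j}W_i/(2h_i)\}$.
3. The $t$-th main user updates (3), with the current $\widehat f$ and $I_t=[\widetilde x-t^{-1/6},\widetilde x+t^{-1/6}]$.
4. At each time $T$, output $\widehat x_T=x_{M_T}$ and $\widehat f_T=\widehat f$.

Step 2 is a recursive kernel estimator [18]. The algorithm stores a fixed number of scalars.

## 3 Theoretical results

The class $\mathcal F$ consists of all distributions satisfying (A1) and (A2), for constants satisfying (A3).

- (A1) $|x^*|\le1$ and $f(x^*)\ge f_0>0$.
- (A2) The density $f$ is $L$-Lipschitz on $\mathbb R$.
- (A3) The constants $f_0$ and $L$ are known, and $f_0^2<2L\min(\tau,1-\tau)$.

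The first two assumptions are uniform versions of those in [2]. The inequality in (A3) only excludes a degenerate class, since (A2) implies $f^2(x^*)\le2L\min(\tau,1-\tau)$.

We first confirm that (1) is the cost of the variance estimate on its own.

**Proposition 1.** *Assume (A1)–(A3) and let $\eta,\alpha\to0$. Every $(\eta,\alpha)$-accurate protocol has $T\ge\{1-o(1)\}N$. If $\log(1/\alpha)=O\{\log(1/\eta)\}$, then Steps 1 and 2 of Algorithm 1 are eventually $(\eta,\alpha)$-accurate in either design. In the binary design they use $\{1+\delta+o(1)\}N$ users.*

The main result bounds how much of this cost is borne by the quantile estimator. Define
$$c^*=\min\Big\{1,\ \frac{7K^2+18K+7}{K(K+3)^2}\Big\}.\tag{6}$$
The denominator minus the numerator is $(K+1)(K^2-2K-7)$. Hence $c^*=1$ if and only if $K\le1+2\sqrt2$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Suppose that $\epsilon\le\log3$ or $\tau=1/2$. For every $c<c^*$ there is $a_0>0$ such that, for all $\eta,\alpha\le a_0$ and all $T$, every $(\eta,\alpha)$-accurate $\epsilon$-LDP protocol satisfies*
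$$D_T\ge cN(\eta,\alpha).$$

*(b) For arbitrary $\epsilon$ and $\tau$, the same conclusion holds for some $c>0$. Moreover, for each fixed $\alpha<1/2$ there is $c_\alpha>0$ such that $(\eta,\alpha)$-accuracy implies $D_T\ge c_\alpha\eta^{-4}$ for all small $\eta$ and all $T$.*

Theorem 1 has no error term that grows with $T$, so it remains informative when $N=o(T)$. When $c^*=1$, it says that the sample sizes of the two tasks add up. No choice of randomizer, and no reuse of users, recovers a fixed fraction of the users needed for the variance. The theorem applies in particular to parallel SGD with any number of chains.

The next theorem shows that the constant cannot be raised.

**Theorem 2.** *Assume (A1)–(A3) and fix $\delta>0$. Let $T\to\infty$ with $\eta\le T^{-1/6}$, $\alpha\to0$, $\log(1/\alpha)=O(\log T)$ and $\limsup(1+\delta)N/(J_2T)<1$. Then Algorithm 1 is eventually $(\eta,\alpha)$-accurate, and*
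$$D_T\le\{1+\delta+o(1)\}\,\frac{1-J_1}{J_2}\,N.$$
*The ratio $(1-J_1)/J_2$ equals 1 for the binary design, which applies to every $\tau$. It equals the fraction in (6) for the five-output design, which applies to $\tau=1/2$.*

Since $J_2>1/2$, the last condition holds for small $\delta$ whenever $N\le T/2$. In the range of Theorem 2 and the cases of Theorem 1(a), the smallest possible deficiency is therefore $\{c^*+o(1)\}N$. For the median, the response rates $r=0.25,\ 0.5,\ 0.75,\ 0.9$ used in [2] give $c^*=1,\ 1,\ 0.68$ and about $0.31$.

The two theorems also locate the best rate that is compatible with efficiency.

**Corollary 1.** *Assume (A1)–(A3), with any $\epsilon$ and $\tau$. For every efficient sequence of protocols and every $a<\infty$,*
$$\liminf_{T\to\infty}\ \sup_{F\in\mathcal F}\mathbb P\{|\widehat f_T-f(x^*)|>aT^{-1/4}\}\ge1/2.$$
*If $a$ is replaced by any sequence $a_T\to\infty$, some efficient sequence of protocols makes this supremum tend to zero.*

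We finally return to time-uniform inference. Let $(\gamma_t)$ be a deterministic confidence sequence boundary for the mean of standard normal variables, such as those in equations (4)–(6) of [2].

**Theorem 3.** *Assume (A1)–(A3), and run Algorithm 2 with $T^{3/4}\le n_T=o(T)$ for large $T$. Put*
$$\eta_T=\Big\{\frac{64L^2s_0^2\log\log T}{27\,n_T}\Big\}^{1/4}.$$

*(a) For each $F\in\mathcal F$, $\limsup_T|\widehat f_T-f(x^*)|/\eta_T\le1$ almost surely. For each $\delta>0$, the protocol is $((1+\delta)\eta_T,1/\log T)$-accurate at all large times $T$.*

*(b) $D_T\le\{1+o(1)\}n_T=\{32/27+o(1)\}N(\eta_T,1/\log T)$.*

*(c) For each $F\in\mathcal F$, on a possibly enlarged probability space, there are independent $\mathcal N(0,\sigma^2)$ variables $Z_i$ with*
$$\widehat x_T-x^*=M_T^{-1}\sum_{i\le M_T}Z_i+o_{a.s.}(T^{-3/5}).$$
*The intervals $\widehat x_T\pm\widehat\sigma_T\gamma_{M_T}$ form an AsympCS at the level of $(\gamma_t)$.*

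Taking $n_T\sim T/\log T$ gives an efficient AsympCS whose variance error is $T^{-1/4}$ up to logarithmic factors. This doubles the exponent available from [3], at the price of knowing the constants of $\mathcal F$. By Proposition 1, no larger exponent holds uniformly over $\mathcal F$.

## 4 Concluding remark

Over Lipschitz densities, a locally private quantile estimator pays for its standard error in sample size, even when it pays nothing in privacy budget. For $\epsilon\le\log3$ and small $\eta,\alpha$, it pays asymptotically as much as if a separate sample had been collected.

The results have several limits. The exact constant is open when $\tau\ne1/2$ and $\epsilon>\log3$. Theorem 2 does not cover $\eta>T^{-1/6}$, and we do not know the best constant for an unknown horizon. The algorithms use the constants of $\mathcal F$, and their guarantees are asymptotic and have not been tested in simulations. Finally, the lower bounds are worst-case statements, so they do not exclude faster rates at an individual smoother distribution.

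## A Proofs

Constants $C$ may depend on $\epsilon,\tau,L,f_0$, on the constant $c$ under consideration and on a moment order. They do not depend on $F,T,\eta,\alpha,h$ or $\delta$.

Two ideas are borrowed. The use of a dual certificate to bound private Fisher information follows [8, 9], where there is a single objective. The use of tent-shaped alternatives to obtain sharp high-confidence constants is in the spirit of [11].

### A.1 Preliminaries

Fix a smooth positive density $\bar p$ with $\tau$-quantile 0 such that
$$\bar p=f_1>f_0\ \text{ near }0,\qquad\|\bar p'\|_\infty<L,\qquad|\bar p'|+|\bar p''|\le C\bar p.$$
By (A3), one is obtained by rounding a trapezoid and attaching thin exponential tails. Let $\Lambda(x)=h^{-1}(1-|x|/h)_+$, where $h$ is small enough that $\bar p=f_1$ on $[-h,h]$.

For integrable $g$, write $\langle g,q_i\rangle=\int g(x)q_i(z,x)\,dx$. When the data have density $p$, put $\ell_i(g)=\langle g,q_i\rangle/\langle p,q_i\rangle$. Fubini's theorem gives $\int\prod_i\langle g_i,q_i\rangle\,d\mathfrak m=\prod_i\int g_i$. Hence
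$$\mathbb E\ell_i(g)=\int g,\qquad\mathbb E\ell_i(g)\ell_j(g)=\Big(\int g\Big)^2\quad(i\ne j).\tag{7}$$
If $\int g=0$, define
$$\mathcal I(g)=\sum_i\mathbb E\ell_i(g)^2=\mathbb E\Big\{\sum_i\ell_i(g)\Big\}^2.$$
For $\alpha<1/2$ and $\delta\le1/4$, let $\Gamma_\alpha>0$ solve $\sqrt\Gamma+(1+\delta)\Gamma/2=\log\{1/(2\alpha)\}$. Then $\Gamma_\alpha\sim2\log(1/\alpha)/(1+\delta)$ as $\alpha\to0$.

**Lemma 1.** *Suppose that $p\pm g$ are densities in $\mathcal F$ whose values at their respective quantiles differ by more than $2\eta$, and that $K\|g\|_1\le\delta$. Every $(\eta,\alpha)$-accurate protocol has $\mathcal I(g)\ge\Gamma_\alpha$.*

*Proof.* Write $\ell_i=\ell_i(g)$. The likelihood ratios of the transcript under $p\pm g$ against $p$ are $\mathcal L_\pm=\prod_i(1\pm\ell_i)$. Accuracy yields a test between $p+g$ and $p-g$ with both errors at most $\alpha$. Thus $\mathbb E\min(\mathcal L_+,\mathcal L_-)\le2\alpha$.

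Since $|\ell_i|\le\delta$, we have $-\log(1\pm\ell_i)\le\mp\ell_i+(1+\delta)\ell_i^2/2$. Jensen's inequality now gives
$$\log\frac1{2\alpha}\le\mathbb E\max_\pm(-\log\mathcal L_\pm)\le\mathbb E\Big|\sum_i\ell_i\Big|+\frac{1+\delta}2\mathcal I(g)\le\sqrt{\mathcal I(g)}+\frac{1+\delta}2\mathcal I(g).\qquad\square$$

For the upper bounds we use Freedman's inequality [5]. If a martingale $\mathcal M$ starts at zero, has increments bounded by $b$ and has predictable variance at most $V$ up to time $n$, then
$$\mathbb P\Big(\max_{j\le n}|\mathcal M_j|\ge x\Big)\le2\exp\{-x^2/(2V+2bx)\}.\tag{8}$$

**Lemma 2.** *The following hold uniformly over $\mathcal F$.*

*(a) For every $q$, $\mathbb P(|\widetilde x_j-x^*|>j^{-2/5})=O(j^{-q})$.*

*(b) Run (3) for $m<t\le M$ with deterministic $x_m$, $I_t$ and $\widehat f_{(t)}$. Put $\Delta_t=x_t-x^*$, $\lambda_t=f(x^*)/\widehat f_{(t)}$ and $H=1+m\Delta_m^2$. Suppose that $x^*\in I_t$ and that $|I_t|$, $|\Delta_m|$ and $|\lambda_t-1|$ are at most $\omega$. If $m\to\infty$ and $\omega\log M\to0$, then eventually $\mathbb E\Delta_t^{2k}\le C(H/t)^k$ for each fixed integer $k\ge1$, and*
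$$M^2\mathbb E\Delta_M^2-M\sigma^2\le m(m\Delta_m^2-\sigma^2)+C\Big\{mH\omega\log M+\sum_{t=m+1}^M(\lambda_t-1)^2+H^{3/2}\sqrt M\Big\}.\tag{9}$$

*Proof.* Put $\phi(\Delta)=F(x^*+\Delta)-\tau=f(x^*)\Delta+O(\Delta^2)$. Consider a projected step of size $a\le1$ from an error $\Delta$ with $\Delta\phi(\Delta)\ge b\Delta^2$, where $b$ is bounded away from zero. Projection does not increase the error, and $Y$ is bounded. By the binomial expansion and Young's inequality, the new error $\Delta'$ satisfies
$$\mathbb E\Delta'^{2k}\le(1-2kab)\Delta^{2k}+C(a^2\Delta^{2k-2}+a^{2k})\le(1-\tfrac32kab)\Delta^{2k}+Ca^{k+1}.$$

For (2), a fixed $b>0$ works on $|\Delta|\le2$, by (A1), (A2) and the monotonicity of $F$. Induction gives $\mathbb E(\widetilde x_j-x^*)^{2k}\le Cj^{-9k/10}$, and Markov's inequality proves (a).

For (3), take $b=f(x^*)-L\omega$, so that eventually $ab\ge5/(6t)$. The contraction factor is at most $1-5k/(4t)$, and induction gives the moment bound.

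Since $\operatorname{Var}Y(x^*+\Delta)\le s^2+C|\Delta|$, the moment bound implies
$$\mathbb E\Delta_t^2\le(1-\lambda_t/t)^2\mathbb E\Delta_{t-1}^2+\lambda_t^2\sigma^2/t^2+CH^{3/2}t^{-5/2}.$$
For $d_t=t^2\mathbb E\Delta_t^2-t\sigma^2$, this reads
$$d_t\le\Big(\frac{t-\lambda_t}{t-1}\Big)^2d_{t-1}+\frac{t\sigma^2(\lambda_t-1)^2}{t-1}+CH^{3/2}t^{-1/2}.$$
Every product of consecutive leading factors is $1+O(\omega\log M)$. Iteration proves (9). $\square$

**Proof of Proposition 1.** Take $p=\bar p$, $h=(1+\delta)\eta/L$ and $g=Lh^2(\Lambda-\bar p)$. For small $\eta$, the densities $\bar p\pm g$ belong to $\mathcal F$. Their quantiles are $O(h^2)$, and their values there are $f_1\pm Lh+O(h^2)$. Lemma 1 gives $L^2h^4\,\mathcal I(\Lambda-\bar p)\ge\Gamma_\alpha$.

For $a,b\in[1,K]$ we have $s_0^2(a-b)^2\le ab$. Hence $s_0^2\ell_i(\Lambda-\bar p)^2\le\ell_i(\Lambda)$, and (7) gives $s_0^2\,\mathcal I(\Lambda-\bar p)\le T$. Since $\delta$ is arbitrary, $T\ge\{1-o(1)\}N$.

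For the upper bound, Lemma 2(a) gives $|\widetilde x-x^*|\le\eta^{8/5}$, except with probability $O(\eta^q)$ for every $q$. Condition on such a pilot. By (4) and (A2),
$$|\mathbb EW/(2h)-f(x^*)|\le\eta/2+L\eta^{8/5}.$$
By (4) and (8), the conditional probability that $|\widehat f_T-f(x^*)|>\eta$ is at most
$$2\exp\Big[-\{1-o(1)\}\frac{nJ_2h^2\eta^2}{2s_0^2}\Big]\le2\alpha^{1+\delta-o(1)}.$$
Both failure probabilities are $o(\alpha)$, and $n_0=o(N)$. $\square$

### A.2 The lower bound

Put $A=1+(K-1)\tau$ and $B=1+(K-1)(1-\tau)$. Then $A+B=K+1$ and $AB=(K-1)^2s^2$. For $c>0$ define
$$\Psi(u,w,\pi,y)=1+(K-1)y-\frac{ABu^2+cKw^2}{1+(K-1)\pi},\qquad0\le\pi\le1.$$
This function is smooth and concave. Consider the vectors
$$u=(1-b,\,b,\,-b,\,b-1),\qquad w=\tfrac12(-1,1,1,-1),\qquad\pi=(\tau,0,0,1-\tau),$$
and a vector $y\in\mathbb R^4$ with $y_1+y_2=1-\tau$ and $y_3+y_4=\tau$. Here $\pi$ represents the limiting cell probabilities, $u$ a change of the quantile, $w$ a change of the density, and $y$ a dual variable.

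Let $v_k=(u_k,w_k,\pi_k,y_k)$, and write $v_S,u_S,\dots$ for sums over $k\in S$. Then $\Psi(v_S)=0$ for $S=\{1,2\}$ and $S=\{3,4\}$. Call $c$ *admissible* if some choice of $b$ and $y$ makes $\Psi(v_S)>0$ for the other fourteen sets.

**Lemma 3.** *Some $c>0$ is always admissible. If $K\le3$ or $\tau=1/2$, every $c\in(0,c^*)$ is admissible.*

*Proof.* The inequality $\Psi(v_S)\ge0$ is
$$ABu_S^2+cKw_S^2\le\{1+(K-1)\pi_S\}\{1+(K-1)y_S\}.\tag{10}$$
It is strict for the empty set and the full set.

*General case.* Take $y=(1-\tau,0,0,\tau)$ and a small $b>0$. If $S$ contains exactly one of 1 and 4, the right side is $AB$, and $|u_S|<1$ except at $\{1,2\}$ and $\{3,4\}$. For all other sets the right side is at least 1 and $|u_S|\le b$. Hence small $c$ are admissible.

In the two remaining cases it suffices to prove (10) at $c=c^*$, with strict inequality at $\{1,3\}$ and $\{2,4\}$. The other ten sets have $w_S\ne0$, so their inequalities become strict when $c$ is reduced.

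*Case $K\le3$.* Take $b=1/2$, $X=(B-A)/4$ and
$$(K-1)y=(X,\ B-1-X,\ A-1+X,\ -X).$$
At $\{2,3\}$ and $\{1,4\}$, both sides of (10) equal $K$. At $\{1,3\}$ and $\{2,4\}$, the left side is zero and the right side is positive.

For singletons and triples the left side is $(AB+K)/4$. The right sides for the singletons are $A(1+X)$, $B-X$, $A+X$ and $B(1-X)$. Since $A,B\in[1,3]$ and $A+B\le4$,
$$4A(1+X)-AB-K\ge(A-1)(3-A)\ge0,$$
$$4(B-X)-AB-K=2B+1-AB\ge(B-1)^2.$$
The other two singletons follow by exchanging $A$ and $B$. The right sides for the triples are $A(K+X)$, $K(B-X)$, $K(A+X)$ and $B(K-X)$, which are larger than the four above, respectively.

*Case $\tau=1/2$.* Put $z=c^*K\in[1,K]$, $a=\sqrt{z+2}$ and $b=a/(K+1)\in(0,1)$. Choose $y_2=y_3$ so that $1+(K-1)(y_2+y_3)=z$.

At $\{2,3\}$, (10) is an equality. At $\{1,4\}$ it reads $z\le K(K+1-z)$, which holds. At $\{1,3\}$ and $\{2,4\}$ it is strict because $|1-2b|<1$. At $\{2\}$ and $\{3\}$ it is the equality $a^2+z=2+2z$. At $\{1\}$ and $\{4\}$ it reads
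$$(K+1-a)^2+z\le(K+1)(K+2-z),$$
which is equivalent to
$$(a+1)\{(K+3)a-(3K+5)\}\le0.$$
This holds because (6) gives $z+2\le(3K+5)^2/(K+3)^2$. Finally, a triple has the same left side as its complementary singleton, and its right side is at least as large because $1\le z\le K$. $\square$

**Proof of Theorem 1.** Fix an admissible $c$, with its $b$ and $y$. Let $\delta$ be small and $h\le\delta^2$. We realize the four-cell inequality inside $\mathcal F$ in a way that preserves its two equalities exactly.

*Step 1: four densities.* Let $\chi(x)=\min\{1,\ \delta h+|x|/(\delta h)\}$. Define probability densities as follows. Restrict $\chi\bar p$ to the negative and the positive half-line and normalize, to get $\nu_1$ and $\nu_4$. Do the same with $\chi\Lambda$, to get $\nu_2$ and $\nu_3$. The normalizing constants are $\tau+O(\delta h)$, $1-\tau+O(\delta h)$ and $1/2+O(\delta)$.

Put $\nu=\sum_k\nu_k$. Since $\nu\ge\chi(\bar p+\Lambda)$,
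$$\nu\ge\delta\bar p/C\ \text{ on }\mathbb R,\qquad\nu(x)\ge\frac{|x|}{2\delta h^2}\ \text{ for }|x|\le\delta h.\tag{11}$$

Let $\varphi$ be $\min\{1,|x|/(\delta h)\}\bar p(x)$, normalized to have mass $1/2$ on each half-line. Define
$$\mathsf w=\Lambda-\varphi,\qquad R_0=\bar p-\sum_k\pi_k\nu_k,\qquad R_1=\mathsf w-\sum_kw_k\nu_k.$$
These three functions integrate to zero on each half-line. The normalizing constants above show that
$$|R_0|+|R_1|\le C\delta\nu+Ch^{-1}\mathbf 1\{|x|\le\delta h\}.\tag{12}$$
With $\rho=(K-1)(B-A)/(2AB)$, put
$$\mathsf u=\sum_ku_k\nu_k+\rho R_0,\qquad\mathsf y=\sum_ky_k\nu_k-R_0.$$
Then $\int\mathsf y=1$, and $\mathsf u$ has integrals $1$ and $-1$ on the negative and positive half-lines. Away from zero, $|\mathsf u|\le C\bar p/h$ and $|\mathsf u'|\le C\bar p/(\delta h^2)$. At zero, $\mathsf u$ has a jump $j=\mathsf u(0+)-\mathsf u(0-)=O(\delta)$.

*Step 2: a family of distributions.* Fix an even function $\zeta$ supported on $[-1,1]$ that is smooth away from zero, equals $|x|$ near zero and integrates to zero. Put
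$$p(x)=\bar p(x)+\tfrac12f_1jh\,\zeta(x/h),\qquad\psi=p'-f_1\mathsf u.$$
The jumps cancel, so $\psi$ is Lipschitz, with $|\psi|\le C\bar p/h$ and $|\psi'|\le C\bar p/(\delta h^2)$. Since $p(0)=f_1$, the function $\psi$ integrates to zero on each half-line.

For $|\theta|\le\theta_0:=\delta^3h^2$, define
$$p_\theta=p+\theta\psi,\qquad f_\theta(x)=p_\theta(x-\theta).$$
We have $|p_\theta-\bar p|\le C\delta h\,\bar p$ and $|p_\theta'-\bar p'|\le C\delta$. Hence $f_\theta$ is a density in $\mathcal F$ with quantile $\theta$.

Next, $h^2|\varphi'|\le C\delta$, $\varphi(0)=0$ and $\bar p'=0$ on $[-h,h]$. Therefore, whenever $0<L'\le L-C\delta$, the translates by $\theta$ of
$$p_\theta\pm L'h^2\mathsf w\tag{13}$$
also belong to $\mathcal F$. They have quantile $\theta$, and their values there are $p_\theta(0)\pm L'h$.

The map $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$, with
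$$\partial_\theta f_\theta(x)=-p_\theta(0)\,\mathsf u_\theta(x-\theta),\qquad\mathsf u_\theta=\frac{f_1\mathsf u+\theta\psi'}{p_\theta(0)}.$$
The difference $\mathsf u_\theta-\mathsf u=\theta\{\psi'-\psi(0)\mathsf u\}/p_\theta(0)$ integrates to zero on each half-line, and its absolute value is at most $C\delta^2\bar p$.

It follows that $V=(\mathsf u_\theta,\mathsf w,p_\theta,\mathsf y)$ can be written as
$$V=\sum_kv_k\nu_k+(\rho,0,1,-1)R_0+(0,1,0,0)R_1+R_2.\tag{14}$$
Here $R_2=(\mathsf u_\theta-\mathsf u,\ 0,\ p_\theta-\bar p,\ 0)$ integrates to zero on each half-line. By (11), $|R_2|\le C\delta\nu$.

*Step 3: an inequality for every report.* We claim that, for small $\delta$,
$$\Psi\Big(\int gV\Big)\ge0\quad\text{for every measurable }g:\mathbb R\to[0,1].\tag{15}$$

Let $g^\circ$ be whichever of $\mathbf 1\{x<0\}$ and $\mathbf 1\{x>0\}$ minimizes $\varrho=\int|g-g^\circ|\nu$. The two possible values sum to 4, so $\varrho\le2$. Let $v^\circ$ be the corresponding point $v_{\{1,2\}}$ or $v_{\{3,4\}}$. Put
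$$g_k=\int g\nu_k,\qquad\varrho_k=\int|g-g^\circ|\nu_k,\qquad\bar v=\sum_kg_kv_k.$$
Then $|\bar v-v^\circ|\le C\varrho$.

Form a random set $S$ by including each $k$ independently with probability $g_k$. Coordinate $k$ disagrees with $g^\circ$ with probability $\varrho_k$. The smallest $\varrho_k$ is at most $1/2$, and the largest of the others is at least $\varrho/4$. So with probability at least $\varrho/8$, one coordinate agrees and another disagrees, and then $S$ is neither $\{1,2\}$ nor $\{3,4\}$. Concavity and admissibility give
$$\Psi(\bar v)\ge\mathbb E\Psi(v_S)\ge\varrho/C.\tag{16}$$

It remains to control $d=\int gV-\bar v$. The three remainders in (14) integrate to zero against $g^\circ$, so $g$ may be replaced by $g-g^\circ$ in their integrals. Since $|g-g^\circ|\le1$, rearrangement and (11) give
$$\Big(\int_{|x|\le\delta h}|g-g^\circ|\Big)^2\le4\int_{|x|\le\delta h}|x|\,|g-g^\circ|\le8\delta h^2\varrho.$$
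Together with (12), this yields $|d|\le C\sqrt{\delta\varrho}$.

The gradients of $\Psi$ at $v_{\{1,2\}}$ and $v_{\{3,4\}}$ are
$$\Big(-2B,\ 0,\ \frac{(K-1)B}A,\ K-1\Big)\quad\text{and}\quad\Big(2A,\ 0,\ \frac{(K-1)A}B,\ K-1\Big).$$
Both are orthogonal to $(0,1,0,0)$ and, by the choice of $\rho$, to $(\rho,0,1,-1)$. Only $R_2$ therefore contributes to $\nabla\Psi(v^\circ)\cdot d$, which is at most $C\delta\varrho$ in absolute value. Taylor's theorem gives
$$\Psi(\bar v+d)\ge\Psi(\bar v)-C\delta\varrho-C(\varrho+|d|)|d|\ge\Psi(\bar v)-C\sqrt\delta\,\varrho.$$
With (16), this proves (15).

*Step 4: from information to risk.* Let the data have density $f_\theta$, and translate $\mathsf u_\theta$, $\mathsf w$ and $\mathsf y$ by $\theta$. Apply (15) to $g(x)=\{q_i(z,x+\theta)-1\}/(K-1)$ and divide by $\langle f_\theta,q_i\rangle$. This gives
$$s^2\ell_i(\mathsf u_\theta)^2+cs_0^2\,\ell_i(\mathsf w)^2\le\ell_i(\mathsf y).$$
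Taking expectations, summing over $i$ and using (7), we obtain
$$s^2\,\mathcal I(\mathsf u_\theta)+cs_0^2\,\mathcal I(\mathsf w)\le T.\tag{17}$$
The first term is $\sigma_\theta^2=s^2/p_\theta(0)^2$ times the Fisher information of the transcript about $\theta$. For the second term, choose $h=(1+\delta)\eta/L'$. Lemma 1 applied to (13) gives $\mathcal I(\mathsf w)\ge\Gamma_\alpha/(L'^2h^4)$ for every $\theta$.

We finish with the van Trees argument [6]. Draw $\theta$ from the cosine-squared density on $[-\theta_0,\theta_0]$, whose Fisher information is $C\theta_0^{-2}$. Let $\Xi$ be the derivative in $\theta$ of the logarithm of the joint density of $\theta$ and the transcript. We may truncate $\widehat x_T$ to $[-1,1]$. Integration by parts gives $\mathbb E(\widehat x_T-\theta)\Xi=1$, so
$$1\le\mathbb E\{(\widehat x_T-\theta)^2/\sigma_\theta^2\}\;\mathbb E(\sigma_\theta^2\Xi^2).$$
Hence $T-D_T\le\mathbb E(\sigma_\theta^2\Xi^2)$. The score of the transcript has conditional mean zero given $\theta$, so (17) implies
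$$D_T\ge\frac{L'^4}{(1+\delta)^4\eta^4}\Big\{\frac{cs_0^2\Gamma_\alpha}{L'^2}-C\delta^{-6}\Big\}.\tag{18}$$
This holds for every $T$, provided $\eta$ is small enough that $h\le\delta^2$.

Take $L'=L-C\delta$ and let $\alpha\to0$. The right side of (18) becomes $c\{1-O(\delta)-o(1)\}N$. Since $\delta$ is arbitrary, Lemma 3 proves (a) and the first claim of (b). For a fixed $\alpha<1/2$, take instead $L'$ small enough that the braces in (18) exceed 1. This proves the second claim of (b). $\square$

### A.3 The upper bounds

**Proof of Theorem 2.** Accuracy follows from Proposition 1, since $\log T\le6\log(1/\eta)$. Let $\mathcal G$ be the event that $|\widetilde x-x^*|\le\eta^{8/5}$ and $|\widehat f_T-f(x^*)|\le\eta^{1/2}$. By Lemma 2(a) and (8), $\mathbb P(\mathcal G^c)=O(T^{-3})$. The estimator is bounded, so $\mathcal G^c$ contributes $O(T^{-3})$ to its mean squared error.

On $\mathcal G$, condition on Steps 1 and 2 and apply Lemma 2(b) with $\omega=C\eta^{1/2}$ and
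$$M=m+T-n_0-n=T-(1-J_1)n+o(N).$$
We bound the expectation of each term in (9).

By (4),
$$\mathbb E[\{\widehat f_T-f(x^*)\}^2\mathbf 1_{\mathcal G}]\le C\{\eta^2+(nh^2)^{-1}\}\le C\eta^2.$$
The sum in (9) thus contributes at most $CT\eta^2\le C\eta^{-4}=o(N)$. Also, $\sqrt T=o(N)$.

In the binary design, $H\le C$ and $m=o(N)$, so the remaining terms are $o(N)$.

In the five-output design, put $\varepsilon=\overline U-\{F(\widetilde x)-1/2\}$. On $\mathcal G$,
$$|\Delta_m|\le\{1+o(1)\}|\varepsilon|/f(x^*)+C\eta^{21/10}.$$
The last term is $o(m^{-1/2})$, because $m\le C\eta^{-4}\log(1/\eta)$. By (5), $m\mathbb E\varepsilon^2\le s^2+o(1)$. Since $U$ is bounded, $m^2\mathbb E\varepsilon^4\le C$. Therefore
$$\mathbb E\{(m\Delta_m^2-\sigma^2)\mathbf 1_{\mathcal G}\}\le o(1),\qquad\mathbb E(H^2\mathbf 1_{\mathcal G})\le C,$$
and the remaining terms again contribute at most $o(N)$.

In both designs, $M^2\,\mathbb E(\widehat x_T-x^*)^2/\sigma^2\le M+o(N)$ uniformly over $\mathcal F$. Thus $D_T\le T-M+o(N)=(1-J_1)n+o(N)$. Substituting $n$, $J_1$ and $J_2$ completes the proof. $\square$

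**Proof of Corollary 1.** Suppose that the protocols are $(aT^{-1/4},\alpha)$-accurate along a subsequence, for some $\alpha<1/2$. Theorem 1(b) gives $D_T\ge c_\alpha a^{-4}T$ along it, which contradicts efficiency.

For the converse we may assume $a_T\le T^{1/12}$. Apply Theorem 2 with the binary design, $\eta=a_TT^{-1/4}$ and $\log(1/\alpha)=\min(a_T,\log T)$. Then $N=o(T)$. $\square$

**Proof of Theorem 3.** *Part (a).* Let $\mathcal M_n$ be the martingale part of $\sum_{j\le n}W_j/(2h_j)$. We use
$$\sum_{j\le n}h_j\sim\tfrac43nh_n,\qquad\sum_{j\le n}h_j^{-2}\sim\tfrac23nh_n^{-2}.$$
By Lemma 2(a), the center of the $j$-th window is within $j^{-3/10}$ of $x^*$ for all $j\ge\sqrt n$, except with probability $O(n^{-q})$ for every $q$. On this event, (4) and (A2) show that after $n$ window reports
$$|\widehat f-f(x^*)|\le\{\tfrac23+o(1)\}Lh_n+|\mathcal M_n|/n.\tag{19}$$

The increments of $\mathcal M$ up to time $n$ are bounded by $C/h_n$. Its predictable variance is at most $\{1+o(1)\}s_0^2n/(6h_n^2)$. By (8) and the choice of $h_n$, for large $n$,
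$$\mathbb P\Big\{\max_{j\le n}|\mathcal M_j|\ge(1+\delta)\tfrac23Lnh_n\Big\}\le(\log n)^{-1-\delta}.$$
Since $\frac43Lh_{n_T}\sim\eta_T$ and $\log n_T\ge\frac34\log T$, this proves the accuracy claim. The bound is summable along $n=\lceil(1+\delta)^i\rceil$. The Borel–Cantelli lemma, followed by $\delta\downarrow0$, proves the almost sure claim.

*Part (b).* For large $t$, the $t$-th main update is preceded by at least $t^{3/4}$ window reports and $t^{9/16}$ pilot reports. Let $\mathcal G_t$ be the event that, at this update,
$$|\widetilde x-x^*|\le t^{-1/5}\quad\text{and}\quad|\lambda_t-1|\le t^{-1/6}.$$
Lemma 2(a), (19) and (8) with $x=n^{0.77}$ give $\mathbb P(\mathcal G_t^c)=O(t^{-q})$ for every $q$.

Write $M=M_T$ and $m=\lceil M^{1/20}\rceil$. The pilot and window reports do not depend on the main chain. Condition on all of them and on $x_m$. On $\bigcap_{t\ge m}\mathcal G_t$, Lemma 2(b) applies with $\omega=2m^{-1/6}$ and $H\le1+m$. All iterates are bounded, so the complementary event is negligible. We obtain
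$$M^2\mathbb E\Delta_M^2\le M\sigma^2+CM^{2/3},\qquad\mathbb E\Delta_M^{2k}\le CM^{-0.95k}.\tag{20}$$
The first bound gives $D_T\le T-M_T+CT^{2/3}=\{1+o(1)\}n_T$.

*Part (c).* By (20) and the Borel–Cantelli lemma, almost surely $\Delta_t=O(t^{-0.45})$ and $\mathcal G_t$ holds for all large $t$. The projection in (3) is then eventually inactive. With $\varepsilon_t=Y_t(x_{t-1})-\phi(\Delta_{t-1})$, we have for large $t$
$$t\Delta_t=(t-1)\Delta_{t-1}+\{\Delta_{t-1}-\phi(\Delta_{t-1})/\widehat f_{(t)}\}-\varepsilon_t/\widehat f_{(t)}.$$
The term in braces is $O(t^{-1/6-0.45})$, so its partial sums are $o(t^{2/5})$.

Let $\varepsilon_t^*=Y_t(x^*)$ be the report that the same user would have given at $x^*$, using the same coins. These variables are i.i.d., bounded and centered, with variance $s^2$. The martingale differences $\varepsilon_t/\widehat f_{(t)}-\varepsilon_t^*/f(x^*)$ have conditional variances
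$$O\{|\Delta_{t-1}|+(\lambda_t-1)^2\}=O(t^{-1/3})\quad\text{almost surely}.$$
Since $\sum_tt^{-1/3-4/5}<\infty$, martingale convergence and Kronecker's lemma show that their partial sums are $o(t^{2/5})$. Hence
$$t\Delta_t=-\sum_{i\le t}\varepsilon_i^*/f(x^*)+o_{a.s.}(t^{2/5}).$$

By [10], the partial sums of bounded, centered i.i.d. variables can be coupled with Gaussian partial sums of the same variance, with an almost sure error $O(\log t)$. This proves the Gaussian approximation.

Let $\mathcal R_T$ be its remainder. The half-widths $w_T^\star=\sigma\gamma_{M_T}+|\mathcal R_T|$ give simultaneous coverage at the level of $(\gamma_t)$. Coverage at each single time forces $\sqrt t\,\gamma_t$ to stay bounded away from zero. Part (a) gives $\widehat\sigma_T\to\sigma$ almost surely. Therefore $w_T^\star/(\widehat\sigma_T\gamma_{M_T})\to1$ almost surely, as Definition 2 requires. $\square$
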